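# Realizability of Edge-Level Ego-Network Encodings Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

The edge-centric ELENE encoding of Alvarez-Gonzalez, Kaltenbrunner and Gómez describes an edge by a histogram of distances and relative degrees. We ask which histograms can be shared by all edges of a finite graph, and prove that no algorithm decides this at any fixed depth $k\ge7$. The same holds for arc-transitive graphs of girth five. The size of the smallest graph with a given encoding has no computable bound, and some encodings are realized only by infinite graphs. The proof stores the relations of a finitely presented group in the digits of the relative degrees, while keeping all edges equivalent.

## 1 Introduction

Structural encodings help message-passing graph neural networks (MP-GNNs) by giving different inputs to different parts of a graph. Their blind spots are the graphs on which they are constant. For the degree, these are the regular graphs. For the node-centric ELENE encoding of Alvarez-Gonzalez et al. (2024), they include all strongly regular graphs (SRGs). That limitation motivates their edge-centric encoding, which describes the intersection of the ego-networks of two adjacent nodes.

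The edge-centric encoding has blind spots too, and each has a single encoding that plays the role of the parameters of an SRG. We ask: *given an encoding, is there a graph in which every edge has it?*

In this work, we show that the question is undecidable at every depth $k\ge7$. Moreover, any algorithmic feasibility test that accepts the encodings of all finite arc-transitive graphs must also accept an encoding that no finite graph realizes.

Undecidability proofs for local constraints usually assign different roles to different nodes or edges. Here all edges must look alike, and only counts are prescribed. We therefore label *pairs of nodes*, using their relative degrees. We then show that the counts force these labels to fit together as a permutation representation of a chosen group.

§2 and §3 set up the problem, and §4 gives the construction. After a discussion of earlier work in §5, we prove the main results in §6 and conclude in §7. Appendix A proves the symmetrization lemma used in §4.

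## 2 Notation and Definitions

Graphs are simple, and finite unless stated otherwise. An *arc* $\langle v,u\rangle$ is an oriented edge, a *geodesic* is a shortest path, and a *corner* is a path of length two. A group acts *regularly* if it acts freely and transitively. Double braces denote multi-sets.

We write $l_{\mathcal S}$ for distance in a graph $\mathcal S$. The *relative degree* $d^{(p)}_{\mathcal S}(x|v)$ counts the neighbors $y$ of $x$ with $l_{\mathcal S}(v,y)=l_{\mathcal S}(v,x)+p$. The ELENE quadruplet of $x$ with respect to $v$ is
$$q_{\mathcal S}(x|v)=\big(l_{\mathcal S}(v,x),\ d^{(-1)}_{\mathcal S}(x|v),\ d_{\mathcal S}(x),\ d^{(+1)}_{\mathcal S}(x|v)\big).$$
Let $\mathcal S=\mathcal S^k_{\langle v,u\rangle}$ be the sub-graph induced on the nodes within distance $k$ of both $v$ and $u$. The edge-centric encoding is
$$e^k_{\langle v,u\rangle}=\{\!\{\,(q_{\mathcal S}(x|v),\,q_{\mathcal S}(x|u)) : x\in\mathcal S\,\}\!\}.$$
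Alvarez-Gonzalez et al. define this encoding in words. We read their definition as recording the two quadruplets of a node together, and our proof uses this pairing.

In the whole graph we drop subscripts and abbreviate
$$c(x|v)=d^{(-1)}(x|v),\qquad r(x|v)=d^{(-1)}(x|v)+d^{(0)}(x|v).$$

## 3 Defining Realizability

### 3.1 Graphs with a Single Edge Encoding

A graph with at least one edge *realizes* $\mathbf e$ at depth $k$ if $e^k_{\langle v,u\rangle}=\mathbf e$ for every arc. We call $\mathbf e$ *realizable* if a finite graph realizes it. We ignore isolated nodes. For $k\ge2$ a realization is regular, and $\mathbf e$ determines its degree.

We need only part of the encoding. If $l(v,x)=j\le7$ and $l(u,x)=j-1$, the *record* of $x$ at the arc $\langle v,u\rangle$ is
$$\big(j,\ c(x|v),\ r(x|v),\ r(x|u)\big).$$

**Lemma 1.** *For $k\ge7$, the encoding $e^k_{\langle v,u\rangle}$ determines the multi-set of records at $\langle v,u\rangle$.*

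*Proof.* A geodesic from $v$ or $u$ to a node of $\mathcal S$ stays in $\mathcal S$, so these distances are the same in $\mathcal S$ as in the whole graph. Every neighbor counted by $r(x|v)$ or $r(x|u)$ is within distance $j$ of both $v$ and $u$, and hence lies in $\mathcal S$. ∎

### 3.2 Illustrating Realizability

The $4\times4$ Rook graph and the Shrikhande graph each realize an encoding at depth 1. A common neighbor of $v$ and $u$ has quadruplet $(1,1,3,0)$ in the first graph and $(1,1,2,0)$ in the second.

At depth 3, the encoding of a connected SRG is equivalent to its parameters. Realizability therefore includes the existence problem for SRGs. That case is decidable by exhaustive search: when all recorded distances are below $k$, the encoding fixes the size of each component. The difficulty arises when the ego-networks do not cover the graph.

## 4 Writing Group Relations into ELENE

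### 4.1 Making All Edges Alike

A *plating* of a graph is a family of sub-graphs, called *plates*, with three properties.

- **(P1)** Every induced cycle of length at most 16 lies in a plate.
- **(P2)** Two edges at a node lie in at most one common plate. Three edges at a node that pairwise share plates lie in one plate.
- **(P3)** Every induced path of length at most 7 with both ends in a plate lies in that plate.

Fix a finite set $X$ and let $W=\langle X\mid x^2=1\ (x\in X)\rangle$. A *voltage* on a graph maps its edges to $X\cup\{1\}$. Its value on a walk is the product of the edge values in $W$. It is *flat* if every closed walk has value 1.

A *seed* $(Z,H,\Phi)$ consists of:

- a graph $Z$ of girth at least five without isolated nodes;
- a finite group $H$ acting on $Z$, freely on arcs, such that the edges reversed by elements of $H$ form exactly one orbit;
- a nonempty $H$-invariant set $\Phi$ of voltages on $Z$.

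**Lemma 2.** *From a seed one can compute a finite graph $Y'\supseteq Z$, a group $H'\ge H$ and an $H'$-invariant set $\Psi$ of voltages on $Y'$ such that:*

1. *$H'$ acts on $Y'$, extending the action of $H$ on $Z$, and acts regularly on arcs;*
2. *the translates $gZ$, for $gH\in H'/H$, form a plating;*
3. *each member of $\Psi$ restricts on $Z$ to a flat voltage or a member of $\Phi$, and every member of $\Phi$ occurs.*

The proof is in Appendix A.

### 4.2 Constructing the Core

Let $\Gamma$ be a finitely presented group and $w$ a nonempty word. Attach a disc along $w$ to the presentation complex, and triangulate the result finely.

A *link* is an incidence of a simplex with a simplex of one dimension higher. If a triangle $t$ has sides $m,m'$ at its vertex $s$, then the barycenters of $s,m,t,m'$ span a quadrilateral bounded by four links. We call it a *diamond*. Choose a *test* diamond in the interior of the attached disc, and call the other diamonds *ordinary*. Every link of the test diamond also belongs to an ordinary one.

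A *solution* in a group $Q$ assigns an element $\pi_\varepsilon\in Q$ to each link $\varepsilon$ so that
$$\pi_{sm}\pi_{mt}=\pi_{sm'}\pi_{m't}\tag{1}$$
holds for all ordinary diamonds and fails for the test diamond.

The links and ordinary diamonds form a complex with fundamental group $\Gamma$. In it, the boundary of the test diamond is freely homotopic to $w^{\pm1}$. Hence **there is a solution in $Q$ if and only if some homomorphism $\Gamma\to Q$ maps $w$ to a non-identity element.**

We now define the *core graph* $D$. A simplex $h$ of dimension $i$ gives an edge $h^-h^+$, its *gate*, whose ends have levels $3i$ and $3i+1$. A link from $h$ up to $h'$ gives a path of length two from $h^+$ to $h'^-$, whose middle node has level $3i+2$.

A diamond becomes a 10-cycle, formed by two *sides* of length five from $s^+$ to $t^-$. Every other cycle uses at least six links, so $D$ has girth 10.

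Fix one side $\beta$ of the test diamond. A *segment* is a path in $D$ of length at least two that has monotone levels and does not contain $\beta$. Its *label* is its unordered pair of ends. Two different segments have the same label only if they differ by exchanging the sides of an ordinary diamond. We identify short segments with their labels.

A *rail* is a segment of length seven. An ordinary diamond has two rails, which share their first and last edges but no corner. The test diamond has one rail.

### 4.3 Constructing the Graph

**First symmetrization.** Let $Z_1$ be the disjoint union of an edge and two copies of $D$. Let the group of order two reverse the edge and exchange the copies. Take $X=E(D)$ and the single voltage $\phi$ that gives each edge of either copy its own name, and the extra edge the value 1.

Lemma 2 yields $(Y_1,H_1,\Psi_1)$. By (P1), $Y_1$ has girth 10. By (P2), the copies $gD$, for $g\in H_1$, share no corner. We *mark* two kinds of paths in $Y_1$:

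- every translate of a segment, with the label of that segment;
- every path of length three whose two corners have the same label $b$, with a new label $bb$.

The *length* of a label is the length of its paths. The *children* of a label of length at least three are the labels obtained by deleting an end edge from one of its paths. In particular, the only child of $bb$ is $b$.

**Ears.** List the labels as $\lambda_1,\lambda_2,\ldots$ in order of nondecreasing length. Let $\Delta$ be the degree of $Y_1$, and put
$$C=2\Delta^8,\qquad R=16C^8.$$
For each orientation of each marked path with label $\lambda_q$ and length $j$, join its ends by $R^q$ new paths of length $j+1$, called *ears*. Each such marked path thus has $2R^q$ ears. The resulting graph $Z_2$ has girth five.

The group $H_1$ permutes the ears freely. Extend each voltage in $\Psi_1$ by copying the values of the oriented marked path onto the first $j$ edges of its ears, and putting 1 on the last edge. This is again a seed.

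**Second symmetrization.** Lemma 2 yields $(Y_2,H_2,\Psi_2)$. Let $d$ be the degree of $Y_2$. Everything so far is computable from $\Gamma$ and $w$.

**The cover.** Now suppose that there is a solution in a finite group $Q$. We may take $Q$ to be a symmetric group. Each $\pi_\varepsilon$ is then a product of two elements of order at most two. Assign these to the two edges of the link in $D$, and assign 1 to the gates. This defines a homomorphism $\theta:W\to Q$.

Form the cover of $Y_2$ with nodes $V(Y_2)\times Q^{\Psi_2}$ and edges
$$(u,\mathbf a)\sim\big(v,\ \mathbf a\cdot(\theta\psi(uv))_{\psi\in\Psi_2}\big),\qquad uv\in E(Y_2).$$
Left multiplication is transitive on each fiber, and elements of $H_2$ lift by permuting coordinates. Let $Y$ be a component of this cover. It is finite, $d$-regular and arc-transitive.

The *plates* and *sheets* of $Y$ are the components of the preimages of the translates of $Z_2$ and $Y_1$, respectively. The marked paths of $Y$ are the lifts of translates of marked paths. Every edge lies in exactly one sheet, since $H_1$ and $H_2$ act regularly on arcs. A marked path and one of its ears form a cycle of value 1 under all voltages. Thus a plate consists of a sheet together with the ears of its marked paths.

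**Lemma 3.** *The graph $Y$ has the following properties.*

1. *Its plates form a plating, and it has girth five.*
2. *Marked paths are geodesics. Every geodesic with the same ends as a marked path is marked with the same label. There are two such geodesics if the path contains a copy of a side of an ordinary diamond, and one otherwise.*
3. *For each oriented segment, each arc starts exactly one marked copy of it.*
4. *Every path of length three whose corners both have label $b$ is marked $bb$.*

*Proof.* We first show that closed walks of length at most 9 in $Y_2$ have value 1 under every voltage. Splitting at repeated nodes and chords reduces this to induced cycles, which we may translate into $Z_2$. Flat voltages give value 1. For the others, replace each ear by its marked path. This preserves the value and gives a closed walk of length at most 9 in $Y_1$. That walk cancels completely because $Y_1$ has girth 10.

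Consequently, two nodes of $Y$ at distance at most 8 have equal or adjacent images only if they are equal or adjacent, respectively. Induced cycles of length at most 16 and induced paths of length at most 7 therefore project to induced cycles and paths. This gives (P1) and (P3). Property (P2) concerns the edges at one node and passes to covers. The girth is five by (P1), proving 1.

For 2, let $\gamma$ be a geodesic with the same ends as a marked path $\sigma$. By (P3), it lies in the plate of $\sigma$. It uses no ear, since an ear is longer than its marked path. So it projects to an induced path in a copy of $Y_1$.

If $\sigma$ has length at most three, the girth of $Y_1$ gives $\gamma=\sigma$. Otherwise, (P3) for $Y_1$ puts the projections of both paths in the same copy of $D$. Comparing levels shows that $\gamma$ is monotone and has the same length as $\sigma$. On this copy of $D$, every voltage is flat or equals $\phi$, and $\phi$ occurs. So ordinary diamonds lift to cycles, while the test diamond does not. This proves 2.

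Statement 3 follows because each edge lies in one sheet and $H_1$ acts regularly on the arcs of $Y_1$. In 4, the two corners share an edge and hence a sheet, so the path is marked by construction. ∎

### 4.4 Reading Labels from Relative Degrees

A marked path is *terminal* for $(v,x)$ if it is a final part of a geodesic from $v$ to $x$.

**Lemma 4.** *Let $1\le l(v,x)\le7$ in $Y$. Then $c(x|v)\le C$, and all base-$R$ digits of $r(x|v)$ are at most $C$. For $q\ge1$, the digit of $R^q$ is twice the number of terminal marked paths with label $\lambda_q$.*

*Proof.* Put $j=l(v,x)$. Let $S$ be the set of neighbors $y$ of $x$ with $l(v,y)\le j$, so that $|S|=r(x|v)$. Every ear of a terminal marked path contributes a node to $S$. We may therefore assume $|S|\ge3$.

For each $y\in S$, choose a geodesic $\gamma_y$ from $v$ to $y$. It avoids $x$. Its only node adjacent to $x$ is $y$, because $Y$ has no triangles.

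For distinct $y,y'\in S$, take a shortest path between them in the sub-graph induced on $\gamma_y\cup\gamma_{y'}$. Together with $x$, it forms an induced cycle of length at most 16. By (P1) and (P2), all these cycles lie in a single plate $P$. The node $x$ belongs to the sheet of $P$, because inner nodes of ears have degree two in $P$. By (P2), every terminal marked path also belongs to this sheet.

Consider a marked path $\sigma$ of length $i$ from $p$ to $x$ in the sheet. Among the nodes $y\in S$ on its ears, at most one has $p\notin\gamma_y$. Otherwise one of the cycles above would enter two of these ears at $x$ and avoid $p$, which is impossible in $P$.

Suppose that $p\in\gamma_y$. By (P3), a geodesic from $p$ to $y$ follows the ear or passes through $x$. Since $l(p,x)=i$, we get $l(p,y)=i$. Hence
$$j\le l(v,p)+i=l(v,y)\le j.$$
So $\sigma$ is terminal and $l(v,y)=j$.

Thus the ears of a marked path contribute at most one to $c(x|v)$. They contribute $2R^q$ to $r(x|v)$ if the path is terminal with label $\lambda_q$, and at most one otherwise. The sheet edges at $x$ and the marked paths ending there in the sheet number at most $\Delta+\cdots+\Delta^7\le\Delta^8$ in total. All assertions follow. ∎

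## 5 Related Work

**— Structural encodings.** Alvarez-Gonzalez et al. (2024) show that node-centric ELENE determines the parameters of an SRG, and that the edge-centric variant separates the Rook and Shrikhande graphs. Marey & Laclau (2026) study another edge feature, whose blind spots include the edge-girth-regular graphs of Jajcay et al. (2018).

**— Realization problems.** Marey et al. (2026) study which edge-girth sequences are realizable. Sheffield & Xi (2025) ask which degree and triangle count can be shared by all nodes.

The closest precedent for our result is due to Bulitko (1973). He proved that no algorithm decides whether a given graph is the neighborhood of every node in some, possibly infinite, graph. Esselstein & Winkler (2010) treat sets of colored neighborhoods. These problems prescribe isomorphism types, in which the edges at a node can be distinguished. We prescribe only counts, require them to agree on all edges, and obtain finite arc-transitive witnesses.

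**— Methods.** The source of undecidability is a theorem of Slobodskoi (1981), also used by Kühne & Yashfe (2022) for entropic matroids. Voltage covers are classical (Gross & Tucker, 1987). The plating in Lemma 2 is close in spirit to the finite symmetric extensions of Herwig & Lascar (2000) and the locally acyclic amalgams of Otto (2017). We derive it from Wise's Malnormal Special Quotient Theorem. The voltages in that lemma let us fix the degree before knowing the finite group $Q$.

## 6 Undecidability

### 6.1 Decoding an Arbitrary Realization

**Theorem 1.** *From a finitely presented group $\Gamma$ and a word $w$, one can compute an integer $d$ with the following property. If $w$ survives in a finite quotient of $\Gamma$, then there is a connected, $d$-regular, arc-transitive graph $Y$ of girth five such that, whenever a graph $G$ realizes the encoding of $Y$ at a depth $k\ge7$, the word $w$ survives under a homomorphism*
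$$\Gamma\longrightarrow\operatorname{Sym}(2|E(G)|).$$

*Proof.* Take $d$ and $Y$ from §4.3. By Lemma 1, every arc of $G$ has the same multi-set of records as an arc of $Y$.

For a pair $(v,x)$ at distance $j\le7$ in either graph, let $\Lambda(v,x)$ be the set of labels $\lambda_q$ whose digit in $r(x|v)$ is nonzero. We say that the pair *has label* $\lambda$ if $\lambda\in\Lambda(v,x)$ has length $j$.

By Lemmas 3 and 4, the following statements hold in $Y$. They are statements about records, so they also hold in $G$.

- **(a)** The number $c(x|v)$ and the digits of $r(x|v)$ are at most $C$, and the digits belonging to labels are even. All labels in $\Lambda(v,x)$ have length at most $j$, and at most one has length $j$.
- **(b)** If $u$ is a neighbor of $v$ closer to $x$, then $\Lambda(u,x)\subseteq\Lambda(v,x)$. If moreover $(v,x)$ has label $\lambda$ and $j\ge3$, then $(u,x)$ has a child of $\lambda$ as its label.
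- **(c)** If $(v,x)$ has the label of a segment and $j\ge3$, then the corners in $\Lambda(v,x)$ are either all top corners or all bottom corners of segments with that label. We say that the pair *points up* or *points down*, respectively.
- **(d)** Labelled pairs at distance at most four have $c=1$. Pairs with the label $\{s^+,t^-\}$ of an ordinary diamond have $c=2$.

We now work in $G$.

**Step 1: labels are symmetric.** Suppose that $(v,x)$ has label $\lambda_q$, but $(x,v)$ has no label $\lambda_{q'}$ with $q'\ge q$. Put $j=l(v,x)$. By (a) and the ordering of labels, $r(v|x)$ and all values of $r$ at distances below $j$ are at most $2CR^{q-1}$.

A walk of length $j+1$ from $v$ to $x$ has $j$ steps that decrease the distance to $x$ and one that preserves it. The number of these walks is therefore at most
$$(j+1)\,C^j\cdot2CR^{q-1}\le R^q.$$
On the other hand, every neighbor of $x$ at distance $j$ from $v$ gives such a walk. There are $r(x|v)-c(x|v)\ge2R^q-C>R^q$ of these neighbors, a contradiction.

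Exchanging $v$ and $x$ shows that both pairs have the same label. We can now apply (b) at either end. Along any geodesic between the nodes of a labelled pair, the ends of each subpath of length at least two have a label obtained by repeatedly taking children.

**Step 2: repeated corners are accounted for.** Fix a corner label $b$. Each arc has the same number $\mu$ of continuations to a corner labelled $b$, in both $G$ and $Y$. So an arc $\langle v,u\rangle$ starts exactly $\mu^2$ walks of length three with both corners labelled $b$.

In $Y$, these walks have distinct ends and account for all records with label $bb$, by Lemma 3. Hence there are $\mu^2$ such records at $\langle v,u\rangle$ in $G$. By Step 1, each of the corresponding nodes is the end of one of the $\mu^2$ walks. So the ends of *every* one of these walks have label $bb$.

It follows that if a pair has the label of a segment of length three, then the two corners of any geodesic between its nodes have different labels. They are therefore the two corners of that segment, in some order.

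**Step 3: geodesics read rails.** Suppose that $(v,x)$ has the label of a rail and points up. Each of the one or two rails with this label has six corners. Joining consecutive corners gives one or two disjoint paths on six vertices.

By Steps 1 and 2, the corners along a geodesic from $v$ to $x$ form a five-step walk in one of these paths. By (b) and (c), it ends at the top. Applying the same facts to $(x,v)$, it starts at the top or the bottom. Since five is odd, it starts at the bottom. Thus the geodesic reads the corners of a rail in upward order.

The ends of each subpath then have the label of the corresponding subpath of the rail. Indeed, their label has the same length and has the first and last corners of the subpath among its descendants, which determines its two ends.

**Step 4: links define partial injections.** A link $\varepsilon$ together with its two gates forms a segment of length four. A geodesic in $G$ *follows* $\varepsilon$ if its ends have the label of this segment and it reads the corners of the segment upward.

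Each arc $\langle v,u\rangle$ starts at most one such geodesic. Its last node $x$ must have this label with respect to $v$ and point up, and there is exactly one such record by Lemma 3. By (d) and Step 1, the geodesic from $v$ to $x$ is unique. The same argument in the downward direction shows that each arc ends at most one such geodesic.

Sending the first arc to the last therefore defines a partial injection $\pi_\varepsilon$ on the arcs of $G$. We compose these maps from left to right.

**Step 5: the injections form a solution.** Fix an ordinary diamond and an arc $e=\langle v,u\rangle$. By Lemma 3, some record at $e$ has the label of its rails and points up. Let $x$ be the corresponding node, and let $z_0,\ldots,z_7$ be a geodesic from $v$ to $x$ starting with $e$.

By Step 3, this geodesic reads a rail, so it follows the two links of that rail in turn. The pair $(z_1,z_6)$ has label $\{s^+,t^-\}$. By (d), there is a second geodesic from $v$ to $x$ with the same first and last arcs. It also reads a rail, and by Step 4 it must read the other one.

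Both sides of (1) are thus defined and equal at every arc. Since $G$ is finite, all four partial injections are permutations. Assign the identity to links that lie in no diamond.

For the test diamond, choose $x$ in the same way. Every geodesic from $v$ to $x$ reads its single rail. If (1) held, following the links on the side $\beta$ would give a walk of length seven from $v$ to $x$. This would be a geodesic with different corners, a contradiction.

We have found a solution in the symmetric group on the arcs of $G$. By §4.2, it gives the required homomorphism. ∎

### 6.2 Consequences for ELENE

We use the following theorem of Slobodskoi (1981), in the form given by Bridson & Wilton (2015, Theorem 2.1). *There is a finitely presented group $\Gamma$ for which no algorithm decides whether a given word survives in some finite quotient.*

**Theorem 2.** *Fix $k\ge7$.*

1. *No computable function of the degree bounds the size of the smallest realization of a realizable depth-$k$ encoding.*
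2. *No decidable set of realizable depth-$k$ encodings contains the encodings of all connected arc-transitive graphs of girth five.*

*In particular, realizability at depth $k$ is undecidable, as is realizability by an arc-transitive graph of girth five.*

*Proof.* Suppose that a computable function $f$ has the following property: the encoding of every connected, $d$-regular, arc-transitive graph of girth five has a realization with at most $f(d)$ edges. Given a word $w$ in Slobodskoi's group, compute $d$ from Theorem 1. Then $w$ survives in a finite quotient if and only if it survives under a homomorphism to $\operatorname{Sym}(2f(d))$. This can be checked by finite search. So no such $f$ exists, which proves 1.

Suppose that a set as in 2 exists. For each $d$, we can list the finitely many candidate depth-$k$ encodings of $d$-regular graphs. Select those in the set and search for a realization of each. Every search terminates. The largest number of edges found defines a function $f$ as above, a contradiction. ∎

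**Corollary 1.** *For every $k\ge7$, some depth-$k$ encoding is realized by an infinite graph and by no finite graph.*

*Proof.* Realizable encodings are recursively enumerable. An encoding fixes the degree, so König's lemma applies: if it has no finite or infinite realization, then for some radius it cannot hold on all edges within that radius of a node. This condition is recursively enumerable as well. If every encoding with an infinite realization had a finite one, realizability would be decidable. ∎

**Corollary 2.** *It is undecidable whether a given rooted graph is the depth-7 ego-network of a finite arc-transitive graph.*

*Proof.* The ego-network determines the depth-7 encodings of the arcs at its root, and there are finitely many candidates for each degree. A decision procedure would therefore yield a function $f$ as in the proof of Theorem 2. ∎

## 7 Conclusions

The graphs on which edge-centric ELENE is constant have no complete algorithmic feasibility theory at depth seven or more. A single histogram can force a graph to carry a permutation representation of any given finitely presented group. The proof uses only the records of §3.1, so it also applies to any computable local edge encoding of fixed depth that determines them.

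We have not tried to minimize the depth, and our proof does not settle depths one to six. At depth one, the question is which degree sequences can be shared by the common neighborhoods of all edges.

### Broader Impact Statement

These results limit exact methods for generating graphs from prescribed structural features. They do not affect the cost of computing ELENE on a given graph.

## Appendix A: Proof of Lemma 2

We use a special case of the Malnormal Special Quotient Theorem (Wise, 2021; Agol et al., 2016).

> Let $F$ be a finitely generated virtually free group. Let $A\le F$ be finitely generated, with $A\cap gAg^{-1}$ finite for all $g\notin A$. Then $A$ has a normal subgroup $\dot A$ of finite index such that $F/\langle\!\langle N\rangle\!\rangle$ is residually finite whenever $N\le\dot A$ is normal and of finite index in $A$.

The general theorem applies because $F$ is hyperbolic and virtually compact special, and $A$ is quasiconvex and almost malnormal. It gives a virtually special quotient, and such groups are residually finite.

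**An infinite graph.** Let $e_0$ be an arc of $Z$ reversed by an element $\rho\in H$, which must be an involution. Let the arcs $e_1,\ldots,e_p$ represent the other edge orbits. Let $F$ be the free product of $H$ with the free group on $\tau_1,\ldots,\tau_p$.

Take a copy $gZ$ of $Z$ for each coset $gH$. Identify the arc $ge_i$ with the arc $g\tau_ie_0$, for all $g\in F$ and $i\ge1$. Call the result $\widetilde Y$.

The incidence graph $T$ between plates and edges is a Bass–Serre tree for $F$. The corresponding graph of groups has two vertex groups $H$ and $\langle\rho\rangle$, joined by one edge with group $\langle\rho\rangle$ and $p$ edges with trivial group. Thus $\widetilde Y$ consists of copies of $Z$ glued along single edges in the pattern of a locally finite tree. It is a simple graph, and $F$ acts regularly on its arcs. Since the gluing is along cliques, (P1) and (P3) hold without restrictions on length.

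The plates and edges containing a node $v$ form a subtree $T_v$. The stabilizer $A$ of $v$ acts on $T_v$ with finite stabilizers and finitely many orbits, so it is finitely generated.

For $u\ne v$, the intersection $T_u\cap T_v$ is empty, a single plate, or the star of one edge. The common stabilizer of $u$ and $v$ therefore preserves a finite subtree: this intersection, or the bridge between $T_u$ and $T_v$. So it is finite, and $A$ satisfies the hypothesis of the quoted theorem.

**Voltages.** Put $n=|V(Z)|$. Define a family $(\phi_\iota)_{\iota\in I}$ of voltages on $Z$ consisting of:

- $2^{n-2}$ copies of each $\phi\in\Phi$;
- one voltage for each triple $(\phi,f,U)$, where $\phi\in\Phi$, the edge $f$ has $\phi(f)\ne1$, and $U\subseteq V(Z)$ contains both or neither of the ends of $f$. This voltage equals $\phi(f)$ on the edges leaving $U$, and 1 elsewhere.

Voltages of the second kind are flat, since a closed walk crosses a cut an even number of times.

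For fixed $(\phi,f)$, each edge other than $f$ leaves exactly $2^{n-2}$ of the sets $U$. Every edge therefore receives a given symbol $x\in X$ exactly
$$2^{n-2}\,\big|\{(\phi,f):\phi(f)=x\}\big|$$
times. So all edges have the same multi-set of values.

The group $H$ acts on $I$ from the right, with $\phi_{\iota h}(e)=\phi_\iota(he)$. By the preceding count, we can let each $\tau_i$ act by a permutation satisfying $\phi_{\iota\tau_i}(e_0)=\phi_\iota(e_i)$. This gives an action of $F$ on $I$. Define
$$\psi_\iota(ge_0)=\phi_{\iota g}(e_0).$$
The value is unchanged when $g$ is replaced by $g\rho$, so $\psi_\iota$ is a voltage on $\widetilde Y$. It restricts to $\phi_\iota$ on $Z$, and the family is $F$-invariant.

**A locally finite quotient.** Since $F$ is residually finite, it has a normal subgroup $F_0$ of finite index that acts trivially on $I$ and whose non-identity elements move every vertex of $T$ by more than 60. Let $K$ be the normal closure of $\dot A\cap F_0$. Then $K\le F_0$, and $F/K$ is residually finite.

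Cone off each plate of $\widetilde Y$ to obtain a simply connected simplicial 2-complex $\widetilde M$. The group $K$ acts freely away from the nodes of $\widetilde Y$ and is generated by elements that fix nodes. Hence $M=\widetilde M/K$ is simply connected (Armstrong, 1965). It is locally finite because $A\cap K$ has finite index in $A$.

In the rest of this proof, "link" has its topological meaning. The link of a cone point in $M$ is $Z$, of girth at least five. The link of a node is a quotient of $T_v$ by a subgroup of $K$, and has girth greater than 60.

**Short closed paths lift.** Take a nontrivial closed edge-path of length at most 16 in $M$, and a reduced disc diagram bounded by it. Give each triangle the angle $2\pi/5$ at its cone point and $3\pi/10$ at its other vertices. Each triangle then has curvature zero. By the combinatorial Gauss–Bonnet theorem (McCammond & Wise, 2002), the vertex curvatures sum to $2\pi$.

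Each boundary vertex has curvature at most $\pi$, and interior cone points have nonpositive curvature. An interior vertex mapping to a node would have curvature below
$$2\pi-60\cdot\tfrac{3\pi}{10}=-16\pi.$$
So there is no such interior vertex.

The map $\widetilde M\to M$ is a covering away from the nodes. Each closed disc of the diagram therefore lifts, as does each edge outside these discs. The pieces meet at single vertices in a tree pattern, so their lifts can be matched using elements of $K$. Thus the path lifts to a closed path in $\widetilde M$.

**A finite quotient.** The residually finite group $F/K$ acts on the locally finite complex $M$ with finite stabilizers and finitely many orbits. Choose a normal subgroup $F_1$ of finite index in $F$, with $K\le F_1\le F_0$, such that non-identity elements of $F_1/K$ move every vertex of $M$ by more than 16. Then closed edge-paths of length at most 16 in $\widetilde M/F_1$ lift to closed paths in $M$, and hence in $\widetilde M$.

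Set $Y'=\widetilde Y/F_1$ and $H'=F/F_1$. Lifting closed paths of lengths one and two shows that $Y'$ is simple and that plates embed. The group $H$ embeds in $H'$, which acts regularly on arcs. The voltages descend because $F_1$ acts trivially on $I$.

An induced cycle of length at most 16 lifts to an induced cycle, giving (P1). The graph $T/F_1$ has girth greater than 60, giving (P2). An induced path of length at most 7 with both ends in a plate can be closed through the cone point of that plate. It then lifts to an induced path with both ends in one plate, giving (P3).

The required finite objects therefore exist. All their properties can be checked algorithmically, so exhaustive search finds them. ∎
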